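Claude

*Autonomous unpublished manuscript*

Article

# $O(1/k^2)$ Complexity of Over-Relaxed Block Coordinate Descent for Two-Block Composite Convex Optimization: Acceleration Without Momentum or Uphill Steps

**Abstract**

Accelerated block coordinate descent (ABCD) attains the rate $O(1/k^2)$ on two-block composite convex problems by extrapolation, which makes the objective oscillate. Its monotone variant still computes uphill points and then rejects them. We prove that neither device is needed when the coupling term is quadratic, whatever the convex nonsmooth terms. Plain alternating proximal steps, lengthened by the universal factors $\omega_n=2-3/(n+1)$, never increase the objective and converge at the rate $O(1/k^2)$, with asymptotically half the error bound of ABCD. Both properties survive inexact subproblem solutions. We also extend Young's square-root acceleration theorem for successive over-relaxation from linear systems to nonsmooth problems. At Young's parameter $\omega$, the objective gap decays globally like $(\omega-1)^{4k/3}$, and the exponent $4/3$ is sharp. This result covers projected SOR with any number of consistently ordered blocks. For a general coupling, only the majorization error contributes a term of order $1/k$.

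**Keywords:** block coordinate descent; successive over-relaxation; monotone acceleration; inexact solution; complexity analysis

**MSC:** 65K05; 65F10; 90C25; 90C33

## 1. Introduction

Many models in sparse regression, imaging and best approximation take the form

$$\min_{w=(u,v)\in\mathbb U\times\mathbb V}\ \theta(w)=h(w)+p(u)+q(v),\tag{1}$$

where $\mathbb U,\mathbb V$ are Euclidean spaces, $h$ is smooth and convex, and $p,q$ are proper closed convex functions. The central case is a quadratic coupling such as $h(u,v)=\frac12\|Au+Bv-b\|^2$.

Alternating minimization solves (1) at the rate $O(1/k)$ [1]. Adding Nesterov's extrapolation gives the ABCD algorithm and the rate $O(1/k^2)$ [2–4], but the objective no longer decreases. Chen, Chen and Song [5] recently combined ABCD with the comparison step of Beck and Teboulle [6]. Their algorithm, MABCD, keeps the rate and reports nonincreasing values. However, it evaluates $\theta$ after every sweep and rejects the sweeps that go uphill. This raises a basic question: can a block method be accelerated if every step it computes must be a descent step?

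For $p=q=0$ and positive definite quadratic $h$, the answer is classical. Successive over-relaxation (SOR) is a descent method, and Young [7] showed that its optimal parameter reduces the iteration count from the order of the condition number to its square root. Golub and Varga [8] identified two-block SOR with a three-term recurrence and obtained Chebyshev acceleration by varying the parameter. Related spectral results concern projections onto subspaces [9] and block least squares [10].

With constraints or regularizers the iteration is nonlinear, and spectral arguments give only local information. Cryer [11] proved convergence of projected SOR, and Luo and Tseng [12] obtained linear convergence through error bounds, without the square-root gain. Sharp one-sweep contraction estimates for composite quadratic problems appear in [13]. As Remark 2 explains, one-sweep estimates of the objective cannot detect the gain for two blocks. Long stepsizes partially accelerate gradient descent [14], subject to the lower bounds in [15], but they give up the descent guarantee. To our knowledge, no global accelerated rate was known for two-block SOR with general nonsmooth terms.

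This paper studies over-relaxed block coordinate descent (ORBCD), which multiplies the stepsize of each block subproblem by a factor in $[1,2)$. It stores only the current point and never evaluates $\theta$. For quadratic $h$ with Hessian $\mathcal Q$, we prove that a fixed sequence of factors gives a descent method with

$$\theta(w^k)-\theta(w^*)\le\frac{\|v^0-v^*\|^2_{\mathcal Q_{22}}}{k^2}.$$

The corresponding bound for ABCD and MABCD is $2\|v^0-v^*\|^2_{\mathcal Q_{22}}/(k+1)^2$. OptISTA [16], applied after eliminating $u$, has the same leading constant as ours, but it needs the number of iterations in advance and has no descent guarantee.

The mechanism is that the mismatch between the two blocks acts as a velocity, as in the linear recurrence of [8]. The coupling term is then the kinetic energy and the block terms are the potential energy. Thus $\theta$ itself is the total energy of a damped inertial system, and it decreases even while its two parts oscillate.

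Section 2 shows a limitation of extrapolation, introduces ORBCD and proves its $O(1/k^2)$ complexity. Section 3 treats inexact subproblems. Section 4 studies constant parameters, general couplings and the nonsmooth version of Young's theorem. Section 5 gives two applications, and Section 6 concludes.

### Notation Overview

**Table 1.** Main symbols.

| Symbol | Description |
|---|---|
| $\mathcal Q,\ \hat{\mathcal Q},\ \mathcal D$ | Lower curvature, upper curvature and their difference (Assumption 1) |
| $\Omega,\ w^*=(u^*,v^*)$ | Solution set and a fixed solution |
| $k,\ n$ | Counters of sweeps and block updates; sweep $k$ consists of updates $2k-1$ and $2k$ |
| $\omega_n,\ \rho_n$ | Relaxation factor of update $n$, and $\rho_n=\omega_n-1$ |
| $e_k$ | Objective gap $\theta(w^k)-\theta(w^*)$ |
| $R$ | Initial distance $\lVert v^0-v^*\rVert_{\mathcal Q_{22}}$ |
| $x_n,\ \phi_n,\ N_n,\ c_n,\ H_n,\ E_n$ | Quantities used in the analysis; see (4) and (5) |

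## 2. Over-Relaxed BCD

We work throughout under the assumption used in [4,5]. Here $\|w\|_{\mathcal Q}^2=\langle w,\mathcal Qw\rangle$, and subscripts denote blocks of operators.

**Assumption 1.** *The set $\Omega$ is nonempty. There are self-adjoint operators $\mathcal Q\succeq0$ and $\mathcal D=\mathrm{Diag}(\mathcal D_1,\mathcal D_2)\succeq0$ such that $\hat{\mathcal Q}=\mathcal Q+\mathcal D$ satisfies $\hat{\mathcal Q}_{11}\succ0$, $\hat{\mathcal Q}_{22}\succ0$ and*

$$\tfrac12\|w-\bar w\|_{\mathcal Q}^2\le h(w)-h(\bar w)-\langle\nabla h(\bar w),w-\bar w\rangle\le\tfrac12\|w-\bar w\|^2_{\hat{\mathcal Q}}\qquad\forall w,\bar w.$$

The case $\mathcal D=0$ means that $h$ is quadratic with Hessian $\mathcal Q$ and is not majorized.

---

**Algorithm 1** ORBCD for problem (1)

Choose $w^0\in\mathrm{dom}\,p\times\mathrm{dom}\,q$ and factors $\omega_n\in[1,2)$. For $k\ge1$, compute

$$\begin{aligned}u^k&=\arg\min_u\Big\{p(u)+\langle\nabla_uh(w^{k-1}),u\rangle+\tfrac1{2\omega_{2k-1}}\|u-u^{k-1}\|^2_{\hat{\mathcal Q}_{11}}\Big\},\\ v^k&=\arg\min_v\Big\{q(v)+\langle\nabla_vh(w^{k-1})+\mathcal Q_{12}^*(u^k-u^{k-1}),v\rangle+\tfrac1{2\omega_{2k}}\|v-v^{k-1}\|^2_{\hat{\mathcal Q}_{22}}\Big\}.\end{aligned}\tag{2}$$

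---

With both factors equal to $1$, (2) is the sweep that ABCD applies at an extrapolated point. Other factors only rescale the quadratic terms, so the subproblems keep their structure.

We first show that extrapolation of the ordinary sweep cannot answer our question. An *extrapolation scheme* is a deterministic rule that chooses the starting point of each sweep from $w^0$, the earlier sweep outputs and their objective values. Call it *descending* if, on every instance, $\theta$ is nonincreasing along $w^0$ and the sweep outputs, before any rejection.

**Proposition 1.** *Let $k\ge1$ and $\bar R>0$.*

*(a) For every descending scheme that uses unrelaxed sweeps, there is an instance with $\mathcal D=0$ and $R=\bar R$ on which the $k$-th output has gap at least $\bar R^2/(4k)$.*

*(b) For every descending scheme that may also choose factors in $[1,2)$, there is an instance with $\mathcal Q=0$ and $\|w^0-w^*\|_{\mathcal D}=\bar R$ on which this gap is at least $\bar R^2/(8k)$.*

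**Proof.** Take $\mathbb U=\mathbb V=\mathbb R$, $w^0=0$ and $q=0$. In (a), let $h=\frac12(u-v)^2$ and $\bar\omega=1$. In (b), let $h=0$, $\mathcal D=I$ and $\bar\omega=2$. In both cases sweep $j$ maps a chosen number $\xi_j$ to $y_j=\mathrm{prox}_{\omega p}(\xi_j)$ with $\omega\le\bar\omega$, and its output has value $p(y_j)$. Put $y_0=0$, $s=\bar R/(2\bar\omega k)$ and

$$p_{a,\alpha}(u)=-su+(s+\alpha)\max\{u-a,0\},\qquad\alpha>0.$$

Consider the run on $p(u)=-su$. It coincides with the run on $p_{a,\alpha}$ as long as its outputs are at most $a$.

Suppose that $\xi_j>a:=\max_{i<j}y_i$ for some $j$, and choose $2\alpha<\xi_j-a$. On $p_{a,\alpha}$, the scheme visits the unique minimizer $a$ and later outputs $\xi_j-\omega\alpha>a$. This contradicts descent. Hence $y_j\le\bar\omega sj$ for all $j$. On $p_{\bar R,s}$, the gap after $k$ sweeps is therefore at least $s(\bar R-\bar\omega sk)=\bar R^2/(4\bar\omega k)$. $\square$

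In contrast, ORBCD descends for every choice of factors.

**Lemma 1.** *Algorithm 1 satisfies $\theta(w^k)\le\theta(w^{k-1})$. If $\mathcal D=0$, no single block update increases $\theta$.*

**Proof.** Let $\hat\theta$ be $\theta$ with $h$ replaced by its upper quadratic model at $w^{k-1}$. Write $g=\nabla_uh(w^{k-1})$, $\Delta=u^k-u^{k-1}$ and $\omega=\omega_{2k-1}$. The optimality condition gives

$$p(u^k)-p(u^{k-1})\le-\langle g,\Delta\rangle-\tfrac1\omega\|\Delta\|^2_{\hat{\mathcal Q}_{11}}.$$

The model changes by $\langle g,\Delta\rangle+\frac12\|\Delta\|^2_{\hat{\mathcal Q}_{11}}$, so $\hat\theta$ decreases by at least $\frac{2-\omega}{2\omega}\|\Delta\|^2_{\hat{\mathcal Q}_{11}}$. The $v$-update is analogous. Finally, $\theta\le\hat\theta$ with equality at $w^{k-1}$, and $\theta=\hat\theta$ if $\mathcal D=0$. $\square$

To obtain rates, we merge the two blocks into one sequence. Fix $w^*\in\Omega$ and define

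$$P(u)=p(u)-p(u^*)+\langle\nabla_uh(w^*),u-u^*\rangle,\qquad S(v)=q(v)-q(v^*)+\langle\nabla_vh(w^*),v-v^*\rangle.$$

Define $r$ by

$$h(w)=h(w^*)+\langle\nabla h(w^*),w-w^*\rangle+\tfrac12\|w-w^*\|^2_{\mathcal Q}+r(w),$$

so that

$$\theta(w)-\theta(w^*)=\tfrac12\|w-w^*\|_{\mathcal Q}^2+r(w)+P(u)+S(v).\tag{3}$$

By optimality and Assumption 1, the functions $P,S,r$ are convex, nonnegative and zero at the solution. Moreover, $r$ has upper curvature $\mathcal D$, and $r=0$ if $\mathcal D=0$. For $k\ge0$ and $n\geq0$, set

$$x_{2k-1}=\mathcal Q^{1/2}(u^k-u^*,0),\quad x_{2k}=-\mathcal Q^{1/2}(0,v^k-v^*),\quad\phi_{2k-1}=P(u^k),\quad\phi_{2k}=S(v^k),\tag{4}$$

$$c_n=\langle x_n,x_{n-1}\rangle,\qquad H_n=\tfrac12\|x_n-x_{n-1}\|^2,\qquad E_n=H_n+\phi_n+\phi_{n-1}.\tag{5}$$

Write $N_n=\|x_n\|^2$ for $n\ge-1$, so that $N_0=R^2$. If $\mathcal D=0$, then $E_n$ is the objective gap after $n$ block updates. We will use the identity

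$$\|ax-by\|^2=ab\|x-y\|^2+(a-b)\big(a\|x\|^2-b\|y\|^2\big).\tag{6}$$

**Lemma 2.** *For $n\ge1$ and $\tau\in[0,1]$, let*

$$T_n(\tau)=\frac1{\omega_n}\big\langle\omega_nx_{n-1}-\rho_nx_{n-2}-x_n,\ x_n-\tau x_{n-2}\big\rangle.$$

*(a) If $\mathcal D=0$, then $\phi_n-\tau\phi_{n-2}\le T_n(\tau)$.*

*(b) For general $\mathcal D$, suppose that $\omega_{2k-1}=\omega_{2k}=\omega=1+\rho$. Then $\Phi_k=r(w^k)+P(u^k)+S(v^k)$ satisfies*

$$\Phi_k-\rho\Phi_{k-1}\le T_{2k-1}(\rho)+T_{2k}(\rho)+\frac{1-\rho}{2\omega}\big(\|w^{k-1}-w^*\|^2_{\mathcal D}-\|w^k-w^*\|_{\mathcal D}^2\big).$$

**Proof.** Put $\bar w=w^*+\tau(w^{k-1}-w^*)$, $d=w^k-\bar w$ and $\Delta=w^k-w^{k-1}$. The optimality conditions of (2) read

$$\begin{aligned}-[\mathcal Q(w^{k-1}-w^*)]_u-\nabla_ur(w^{k-1})-\omega_{2k-1}^{-1}(\mathcal Q_{11}+\mathcal D_1)\Delta_u&\in\partial P(u^k),\\ -[\mathcal Q((u^k,v^{k-1})-w^*)]_v-\nabla_vr(w^{k-1})-\omega_{2k}^{-1}(\mathcal Q_{22}+\mathcal D_2)\Delta_v&\in\partial S(v^k).\end{aligned}$$

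Apply the subgradient inequalities at $\bar u$ and $\bar v$. Convexity gives $P(\bar u)\le\tau P(u^{k-1})$ and $S(\bar v)\le\tau S(v^{k-1})$. By (4), for both $n=2k-1$ and $n=2k$, the terms containing $\mathcal Q$ equal

$$\big\langle x_{n-1}-x_{n-2}-\omega_n^{-1}(x_n-x_{n-2}),\ x_n-\tau x_{n-2}\big\rangle=T_n(\tau).$$

This proves (a).

For (b), take $\tau=\rho$ and add the two inequalities. The remaining terms on the right are $-\langle\nabla r(w^{k-1})+\omega^{-1}\mathcal D\Delta,d\rangle$. The upper curvature bound and convexity of $r$ give

$$r(w^k)\le r(\bar w)+\langle\nabla r(w^{k-1}),d\rangle+\tfrac12\|\Delta\|_{\mathcal D}^2,\qquad r(\bar w)\le\rho\,r(w^{k-1}).$$

Since $d=\frac\omega2\Delta+\frac{1-\rho}2(w^k+w^{k-1}-2w^*)$, we also have

$$\omega^{-1}\langle\mathcal D\Delta,d\rangle=\tfrac12\|\Delta\|_{\mathcal D}^2+\tfrac{1-\rho}{2\omega}\big(\|w^k-w^*\|^2_{\mathcal D}-\|w^{k-1}-w^*\|^2_{\mathcal D}\big).$$

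Combining these relations proves (b). $\square$

We now choose the factors

$$\omega_1=1,\qquad\omega_n=2-\frac3{n+1}\quad(n\ge2),\tag{7}$$

and define, for $n\ge1$,

$$z_n=\frac{(n+1)x_n-(n-1)x_{n-1}}2,\qquad\mathcal L_n=n(n+1)\phi_n+(n-1)n\phi_{n-1}+2\|z_n\|^2.$$

This is modelled on the usual Lyapunov function for Nesterov's method [17]. The difference is that consecutive terms $\phi_n$ come from different functions, so convexity can only compare update $n$ with update $n-2$.

**Lemma 3.** *If $\mathcal D=0$ and (7) holds, then $\mathcal L_n$ is nonincreasing and $\mathcal L_1\le2R^2$.*

**Proof.** For $n\ge2$, let $\tau_n=\frac{(n-1)(n-2)}{n(n+1)}$. Since $\omega_n=\frac{2n-1}{n+1}$ and $\rho_n=\frac{n-2}{n+1}$,

$$\begin{aligned}z_{n-1}-z_n&=\tfrac{n+1}2(\omega_nx_{n-1}-\rho_nx_{n-2}-x_n),\\ nz_n+(n-1)z_{n-1}&=\tfrac{n(n+1)}2(x_n-\tau_nx_{n-2}).\end{aligned}\tag{8}$$

Lemma 2(a) therefore yields

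$$\begin{aligned}n(n+1)\phi_n-(n-1)(n-2)\phi_{n-2}&\le\tfrac4{2n-1}\langle z_{n-1}-z_n,\ nz_n+(n-1)z_{n-1}\rangle\\&=2\|z_{n-1}\|^2-2\|z_n\|^2-\tfrac2{2n-1}\|z_n-z_{n-1}\|^2.\end{aligned}$$

Hence $\mathcal L_n\le\mathcal L_{n-1}$. For $n=1$, Lemma 2(a) with $\tau=0$ gives

$$\mathcal L_1/2=\phi_1+N_1\le\langle x_0,x_1\rangle\le R\sqrt{\mathcal L_1/2}.\qquad\square$$

**Theorem 1.** *Let Assumption 1 hold with $\mathcal D=0$, and run Algorithm 1 with the factors (7). Then no block update increases $\theta$, and*

$$E_n\le\frac{4R^2}{(n-1)(n+2)}\qquad(n\ge2).\tag{9}$$

*In particular, for every $k\ge1$,*

$$\theta(w^k)-\theta(w^*)\le\frac{2\|v^0-v^*\|^2_{\mathcal Q_{22}}}{(k+1)(2k-1)}\le\frac{\|v^0-v^*\|^2_{\mathcal Q_{22}}}{k^2}.$$

*Moreover, $w^k$ converges to a point of $\Omega$.*

**Proof.** Descent is Lemma 1. Put $G_j=\phi_j+N_j\ge0$. By (6),

$$\mathcal L_j=(j^2-1)E_j+(j+1)G_j-(j-1)G_{j-1}.$$

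Multiply by $j$ and sum. The last two terms telescope, and Lemma 3 gives

$$\sum_{j=1}^n(j-1)j(j+1)E_j+n(n+1)G_n=\sum_{j=1}^nj\mathcal L_j\le n(n+1)R^2.\tag{10}$$

By descent, $E_j\ge E_n$ for $j\le n$. The weights of the $E_j$ sum to $(n-1)n(n+1)(n+2)/4$, which proves (9). Taking $n=2k$ gives the bound for sweeps.

For convergence of the iterates, we use the argument of [18,19]. By (10), $N_n\le R^2$. Since $\mathcal Q_{11},\mathcal Q_{22}\succ0$, the sequence $w^k$ is bounded. Its cluster points lie in $\Omega$ by lower semicontinuity.

Take $w^*$ to be a cluster point, and let $w'=(u',v')$ be any cluster point. By (3), $\mathcal Q(w'-w^*)=0$ and $P(u')=S(v')=0$. Replacing $w^*$ by $w'$ thus leaves every $\phi_n$ unchanged and subtracts from every $x_n$ and $z_n$ the same vector

$$\xi=\mathcal Q^{1/2}(u'-u^*,0)=-\mathcal Q^{1/2}(0,v'-v^*).$$

Both Lyapunov sequences converge, so $\langle z_n,\xi\rangle$ converges. Since $x_n=\frac2{n(n+1)}\sum_{j=1}^njz_j$, so does $\langle x_n,\xi\rangle$. Both $0$ and $\xi$ are cluster points of $x_n$. Therefore $\xi=0$ and $w'=w^*$. $\square$

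**Remark 1.** The order $1/k^2$ is optimal, by Nesterov's tridiagonal example [20]. Take $p=q=0$, $m=4k+1$ and

$$h(y)=\tfrac12\Big[y_1^2+\sum_{i<m}(y_i-y_{i+1})^2+y_m^2\Big]-y_1,$$

with the odd and even coordinates as blocks. From $0$, any $k$ sweeps, however relaxed or linearly extrapolated, reach only the first $2k$ coordinates. The gap is then at least $\frac1{4(2k+1)}$, while $R^2\le\frac23(2k+1)$. Hence it is at least $\frac{3R^2}{8(2k+1)^2}$.

## 3. Inexact Over-Relaxed BCD

In this section $\mathcal D=0$. We use the residual model of [4,5] and add a relative test, which preserves descent without evaluating $\theta$.

---

**Algorithm 2** iORBCD for problem (1)

Choose tolerances $\varepsilon_n\ge0$. Run Algorithm 1 with the factors (7), allowing an additional term $\langle\delta_n,\cdot\rangle$ in the $n$-th subproblem. If this update changes block $i\in\{1,2\}$ by $\Delta_n$, require

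$$\|\mathcal Q_{ii}^{-1/2}\delta_n\|\le\min\Big\{\varepsilon_n,\ \frac{2-\omega_n}{2\omega_n}\|\Delta_n\|_{\mathcal Q_{ii}}\Big\}.\tag{11}$$

---

The errors accumulate as in inexact accelerated proximal gradient methods [21].

**Theorem 2.** *No block update of Algorithm 2 increases $\theta$, and*

$$\theta(w^k)-\theta(w^*)\le\frac1{k^2}\Big(\|v^0-v^*\|_{\mathcal Q_{22}}+\sum_{n=1}^{2k}n\varepsilon_n\Big)^2\qquad(k\ge1).$$

*In particular, the rate is $O(1/k^2)$ if $\sum_nn\varepsilon_n<\infty$.*

**Proof.** In the proof of Lemma 1, the residual adds $-\langle\delta_n,\Delta_n\rangle$ to the bound on the change of $\theta$. By (11), this is at most the guaranteed decrease $\frac{2-\omega_n}{2\omega_n}\|\Delta_n\|^2_{\mathcal Q_{ii}}$. Descent follows.

In Lemma 2(a), the residual adds at most $\varepsilon_n\|x_n-\tau x_{n-2}\|$ to the right side. Put $\ell_n=\sqrt{\mathcal L_n/2}\ge\|z_n\|$. By (8), the proof of Lemma 3 now gives

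$$\ell_n^2-\ell_{n-1}^2\le\varepsilon_n\|nz_n+(n-1)z_{n-1}\|\le n\varepsilon_n(\ell_n+\ell_{n-1})\qquad(n\ge2),$$

and $\ell_1^2\le(R+\varepsilon_1)\ell_1$. Hence $\ell_j\le R':=R+\sum_{n\le2k}n\varepsilon_n$ for all $j\le2k$. Thus (10) holds for $n=2k$ with $R'$ in place of $R$, and we conclude as in Theorem 1. $\square$

## 4. Over-Relaxed BCD with a Constant Parameter

We return to exact subproblems. For a constant factor $\omega\in[1,2)$, write $\rho=\omega-1$ and $\gamma=2-\omega$.

### 4.1. General Coupling and Quadratic Growth

**Theorem 3.** *Under Assumption 1, Algorithm 1 with constant factor $\omega$ satisfies, for every $w^*\in\Omega$,*

$$\sum_{k=1}^\infty e_k\le\frac{\omega-\omega^{-1}}{\gamma}\,e_0+\frac\gamma2\|v^0-v^*\|^2_{\mathcal Q_{22}}+\frac1{2\omega}\|w^0-w^*\|^2_{\mathcal D}.\tag{12}$$

**Proof.** Let $B_n=N_n-\rho N_{n-1}$. Expanding $T_n(\rho)$ and using $c_n=\frac12(N_n+N_{n-1})-H_n$, we get

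$$T_n(\rho)=c_n-\rho c_{n-1}-\frac{N_n-\rho^2N_{n-2}}\omega=-H_n+\rho H_{n-1}-\frac\gamma{2\omega}(B_n-B_{n-1}).$$

Insert this into Lemma 2(b), drop the term $-\gamma H_{2k-1}$ and use $e_k=H_{2k}+\Phi_k$. With

$$M_k=\rho e_k+\frac\gamma{2\omega}\big(B_{2k}+\|w^k-w^*\|^2_{\mathcal D}\big),$$

the result is $\gamma e_k\le M_{k-1}-M_k$. We have $M_k\ge0$, because $e_k\ge H_{2k}$ and (6) gives

$$2\omega\rho H_n+\gamma B_n=\|x_n-\rho x_{n-1}\|^2+\rho^2\|x_n-x_{n-1}\|^2.$$

Hence $\sum_{k\ge1}e_k\le M_0/\gamma$. Finally,

$$N_0-N_{-1}\le2R\|x_0-x_{-1}\|\le\gamma R^2+2e_0/\gamma,$$

so $B_0\le\omega\gamma R^2+2\rho e_0/\gamma$. Since $\rho+\rho/\omega=\omega-\omega^{-1}$, (12) follows. $\square$

The method has no memory, so (12) applies from any iterate and with any solution. This yields rates without uniqueness or strong convexity.

**Corollary 1.** *Let $\mathcal W=\{w:\theta(w)\le\theta(w^0)\}$.*

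*(a) Suppose that each $w\in\mathcal W$ has some $w^*\in\Omega$ with*

$$\tfrac12\|v-v^*\|^2_{\mathcal Q_{22}}\le\kappa\,[\theta(w)-\theta(w^*)],\qquad\tfrac12\|w-w^*\|^2_{\mathcal D}\le\kappa_{\mathcal D}\,[\theta(w)-\theta(w^*)],$$

*where $\kappa\ge1$. With $\omega=2-\kappa^{-1/2}$, the gap is at least halved every $\lceil5\sqrt\kappa+2\kappa_{\mathcal D}\rceil$ sweeps.*

*(b) Suppose that each $w\in\mathcal W$ has some $w^*\in\Omega$ with $\|v-v^*\|_{\mathcal Q_{22}}\le R_{\mathcal Q}$ and $\|w-w^*\|_{\mathcal D}\le R_{\mathcal D}$. In stage $j=0,1,\dots$, run $m_j=12\cdot2^j$ sweeps with $\omega=2-2^{-j}$. Then*

$$e_k\le\frac{192R_{\mathcal Q}^2}{k^2}+\frac{4R_{\mathcal D}^2}k\qquad(k\ge12).$$

**Proof.** Note that $\omega-\omega^{-1}\le3/2$. In (a), descent and (12) give

$$m\,e_{k+m}\le\big(\tfrac3{2\gamma}+\gamma\kappa+\kappa_{\mathcal D}\big)e_k=\big(\tfrac52\sqrt\kappa+\kappa_{\mathcal D}\big)e_k.$$

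In (b), they show that the gap $a_j$ after stage $j$ satisfies

$$a_j\le\frac{a_{j-1}}8+\frac{6R_{\mathcal Q}^2}{m_j^2}+\frac{R_{\mathcal D}^2}{2m_j}.$$

The first term is absent for $j=0$, where $\omega=1$. Induction gives $a_j\le12R_{\mathcal Q}^2/m_j^2+R_{\mathcal D}^2/m_j$. If $j$ is the last stage completed by sweep $k$, then $k<4m_j$ and $e_k\le a_j$. $\square$

By Remark 1 and Proposition 1(b), no descending combination of relaxation and linear extrapolation improves the order of either term in (b).

### 4.2. Young's Theorem for Nonsmooth Problems

Let $\mathcal D=0$ and $\mathcal Q\succ0$, and define

$$\beta_0=\|\mathcal Q_{11}^{-1/2}\mathcal Q_{12}\mathcal Q_{22}^{-1/2}\|<1,\qquad\omega_Y=\frac2{1+\sqrt{1-\beta_0^2}}.$$

For $p=q=0$, Young [7] proved that the sweep has spectral radius $\omega-1$ when $\omega\ge\omega_Y$, and that $\omega_Y$ is optimal. The objective gap then decays essentially like $(\omega-1)^{2k}$. We show that the same parameter works globally for all $p$ and $q$, and we determine exactly how much of the exponent is retained.

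**Theorem 4.** *Let $\mathcal D=0$ and $\mathcal Q\succ0$, and let $\omega\in(1,2)$ satisfy $\omega\ge\omega_Y$. For all proper closed convex $p,q$ and every feasible starting point,*

$$E_n\le78\,(\omega-1)^{2n/3-1}E_0,\qquad\text{and hence}\qquad e_k\le78\,(\omega-1)^{4k/3-1}e_0.\tag{13}$$

*The exponent is sharp. There are no absolute constants $C$ and $c>4/3$ for which $e_k\le C(\omega-1)^{ck-C}e_0$ always holds, even if $\omega=\omega_Y$ and $\mathbb U=\mathbb V=\mathbb R$.*

**Proof.** *Step 1: contraction.* Put $\sigma=\rho^{1/3}$ and $\beta=2\sqrt\rho/\omega<1$. The condition $\omega\ge\omega_Y$ is equivalent to $\beta_0\le\beta$. Thus $\langle y,x_{n-1}\rangle\le\beta\|y\|\|x_{n-1}\|$ for every linear combination $y$ of $x_n$ and $x_{n-2}$. Take $y=x_n+\sigma^2x_{n-2}$. Since $\omega\beta=2\sigma^{3/2}$, the arithmetic–geometric mean inequality gives

$$\omega(c_n+\sigma^2c_{n-1})\le\frac\sigma{1+\sigma}\|x_n+\sigma^2x_{n-2}\|^2+\sigma^2(1+\sigma)N_{n-1}.\tag{14}$$

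Lemma 2(a) with $\tau=\sigma^4$ gives

$$\omega(\phi_n-\sigma^4\phi_{n-2})\le\omega(c_n-\sigma^4c_{n-1})-N_n+\sigma^7N_{n-2}-\sigma^3(1-\sigma)\langle x_n,x_{n-2}\rangle.\tag{15}$$

Set

$$a=1-\frac{\sigma(1-\sigma)}2,\qquad b=\sigma^3+\frac{\sigma(1-\sigma)}2,\qquad\nu=\frac{\omega(1+\sigma^2)}2.$$

Add $(1-\sigma^2)/2$ times (14) to (15). The terms $\langle x_n,x_{n-2}\rangle$ cancel, leaving

$$\omega(\phi_n-\sigma^4\phi_{n-2})\le\nu(c_n-\sigma^2c_{n-1})-aN_n+\sigma^4bN_{n-2}+\tfrac12\sigma^2(1-\sigma)(1+\sigma)^2N_{n-1}.$$

Now $\frac12(1-\sigma)(1+\sigma)^2\le(1-\sigma)(1+\sigma^2)=a-b$. Consequently,

$$V_n:=\omega(\phi_n+\sigma^2\phi_{n-1})+aN_n+\sigma^2bN_{n-1}-\nu c_n\quad\text{satisfies}\quad V_n\le\sigma^2V_{n-1}.\tag{16}$$

*Step 2: comparison with the objective.* Let $\zeta=(\|x_n\|,\|x_{n-1}\|)^\top$ and $\chi=\beta\|x_n\|\|x_{n-1}\|-c_n\ge0$. Then

$$E_n=\phi_n+\phi_{n-1}+\chi+\zeta^\top X\zeta,\qquad V_n=\omega\phi_n+\omega\sigma^2\phi_{n-1}+\nu\chi+\zeta^\top Y\zeta,$$

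where

$$X=\frac12\begin{pmatrix}1&-\beta\\-\beta&1\end{pmatrix}\succ0,\qquad Y=\begin{pmatrix}a&-\nu\beta/2\\-\nu\beta/2&\sigma^2b\end{pmatrix}.$$

Write $\Sigma=1+\sigma+\sigma^2$, $\Gamma=1-\sigma+\sigma^2$ and

$$\Pi=2+3\sigma+5\sigma^2+6\sigma^3+5\sigma^4+3\sigma^5+2\sigma^6.$$

Expansion, using $\omega=1+\sigma^3$, gives

$$1-\beta^2=\frac{(1-\sigma)^2\Sigma^2}{\omega^2},\qquad4\det Y=\sigma^3(1-\sigma)^2\Gamma,\qquad2\omega(a+\sigma^2b-\nu\beta^2)=(1-\sigma)^2\Pi.$$

Hence $X^{-1}Y$ has trace $t=\omega\Pi/\Sigma^2$ and determinant $\delta=\sigma^3\omega^2\Gamma/\Sigma^2$. Its eigenvalues are real and positive, so they lie in $[\delta/t,t]$. This interval contains $[\omega\sigma^2,\omega]$, and hence $\nu$, because $\Pi\ge\Sigma^2\ge1\ge\Gamma$. Therefore

$$(\delta/t)E_n\le V_n\le tE_n.$$

Finally, $\Pi\le26$ and $3\Gamma\Sigma^2-\Pi=1+\sigma^2-3\sigma^3+\sigma^4+\sigma^6\ge0$. Thus

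$$\frac{t^2}\delta=\frac{\Pi^2}{\sigma^3\Gamma\Sigma^2}\le\frac{78}{\sigma^3}.$$

Together with (16), this proves (13).

*Step 3: sharpness.* For small $\gamma>0$, take

$$h=\tfrac12(u^2+v^2)-\beta uv,\qquad p=q=\frac{\gamma^2}\omega|\cdot|,\qquad u^0=v^0=1,$$

with $\beta=2\sqrt\rho/\omega$, so that $\omega=\omega_Y$. Put $y_{2k-1}=u^k$, $y_{2k}=v^k$ and $\eta_n=(y_n-y_{n-1})/\gamma$. The optimality conditions become

$$\frac{\eta_n-\eta_{n-1}}\gamma=-\eta_{n-1}-\frac{y_{n-1}}{(1+\sqrt\rho)^2}-s_n,\qquad s_n\in\partial|\cdot|(y_n).$$

Interpolate $(y_n,\eta_n)$ linearly at the times $n\gamma$. Since $|s_n|\le1$, the discrete Gronwall inequality shows that the interpolants are uniformly bounded and Lipschitz on bounded intervals. Along a sequence $\gamma\to0$, they converge locally uniformly to $(y,\dot y)$, where

$$\ddot y+\dot y+\tfrac14y+s=0,\qquad s\in\partial|\cdot|(y)\ \text{a.e.},\qquad y(0)=1,\quad\dot y(0)=0.$$

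The inclusion holds because $|s|\le1$ and, near any time at which $y\ne0$, the $s_n$ eventually equal $\operatorname{sign}y$.

Since $(1-\beta)/\gamma^2\to1/8$, the scaled gaps $E_n/\gamma^2$ converge, as $n\gamma\to T$, to $E(T)$, where $E=\frac12\dot y^2+\frac18y^2+|y|$. An estimate with constants $C,c$ would therefore imply

$$E(T)\le Ce^{-cT/2}E(0)\qquad\forall T\ge0.\tag{17}$$

Let $W=\frac12(\dot y+\frac23y)^2+\frac1{72}y^2+|y|$, so that $W\le4E$. Using $sy=|y|$ and $s\dot y=\frac{d}{dT}|y|$ almost everywhere, we find

$$\dot W=-\tfrac23W-\tfrac1{108}y^2.$$

Thus $W(T)\le W(0)e^{-2T/3}$. Since $y^2\le W^2$, we also have $\dot W\ge-(\frac23+\frac W{108})W$. Integration gives

$$W(T)\ge W(0)e^{-W(0)/72}e^{-2T/3}.$$

Comparison with (17) forces $c\le4/3$. $\square$

The multipliers in Step 1 were suggested by the heavy-ball differential equation, for which decay at two thirds of the friction coefficient was established in [22].

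**Remark 2.** At $\omega=\omega_Y$, Theorem 4 gives relative accuracy $\varepsilon$ in $O((1-\beta_0^2)^{-1/2}\log(1/\varepsilon))$ sweeps. This cannot follow from a one-sweep contraction of the gap. For $h=\frac12(u^2+v^2)-\beta_0uv$, $p=q=0$ and $u^0=\beta_0v^0$, the first sweep removes only the fraction $\omega(2-\omega)(1-\beta_0^2)\le1-\beta_0^2$ of the gap.

## 5. Applications

### 5.1. Projected SOR with Any Number of Blocks

Consider

$$F(y)=\tfrac12\langle y,Ay\rangle-\langle b,y\rangle+\sum_{i=1}^mp_i(y_i),$$

where $A\succ0$ and each $p_i$ is proper, closed and convex. A sweep of proximal SOR performs, for $i=1,\dots,m$,

$$y_i\leftarrow\arg\min_\xi\Big\{p_i(\xi)+\langle(Ay-b)_i,\xi\rangle+\tfrac1{2\omega}\|\xi-y_i\|^2_{A_{ii}}\Big\}.$$

For scalar blocks and nonnegativity constraints, this is Cryer's method for linear complementarity problems [11].

Following Young, call $A$ *consistently ordered* if there are levels $\lambda_i\in\{0,\dots,\ell\}$ such that $\lambda_j=\lambda_i+1$ whenever $i<j$ and $A_{ij}\ne0$. Examples are block tridiagonal matrices and five-point stencils in lexicographic or red–black order. For red–black order, $\ell=1$.

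**Corollary 2.** *Let $A$ be consistently ordered, and define $\omega_Y$ from the spectral radius $\beta_0$ of its block Jacobi matrix. If $\omega\in(1,2)$ and $\omega\ge\omega_Y$, then from every feasible starting point,*

$$F(y^k)-\min F\le78\,(\omega-1)^{(4k-2\ell-1)/3}\,\big[F(y^0)-\min F\big].$$

**Proof.** No update increases $F$, by the proof of Lemma 1. We may therefore assume $2k\ge\ell$, since otherwise the bound is trivial.

Assign the time $2s+\lambda_i$ to the update of block $i$ in sweep $s\in\{1,\dots,k\}$. If $i<j$ are coupled, update $(i,s)$ precedes $(j,s')$ exactly when $s\le s'$, that is, exactly when its time is smaller. Updates of distinct uncoupled blocks commute. Sorting all updates by time therefore leaves $y^k$ unchanged.

At each integer time from $\ell+1$ to $2k+1$, all blocks whose level has the parity of that time are updated. Blocks of equal parity are uncoupled. These updates thus form $2k+1-\ell$ consecutive block updates of Algorithm 1, with the two parity classes as blocks. For this splitting, the norm $\beta_0$ of Section 4.2 equals the Jacobi spectral radius. Apply (13) to these updates and descent to all the others. $\square$

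The bound needs neither strict complementarity nor identification of an active set.

### 5.2. The Proximal Heavy-Ball Method for Regularized Least Squares

The heavy-ball method does not attain Nesterov's rate on general smooth strongly convex functions [23]; see [24] for lower bounds in the convex case. For a quadratic plus any convex regularizer, Theorem 1 gives acceleration with one gradient and one ordinary proximal step per iteration.

**Corollary 3.** *Let $F=f+p$ have a minimizer $y^*$, where $f(y)=\frac12\langle y,Ay\rangle-\langle b,y\rangle$ and $0\preceq A\preceq LI$ with $L>0$. Take $y_{-1}=y_0\in\mathrm{dom}\,p$, the factors (7), $\alpha_n=2\omega_n/L$, and*

$$y_n=\mathrm{prox}_{\alpha_np}\big(y_{n-1}+\rho_n(y_{n-1}-y_{n-2})-\alpha_n\nabla f(y_{n-1})\big).$$

*Then*

$$F\Big(\frac{y_n+y_{n-1}}2\Big)-F(y^*)\le\frac{L\|y_0-y^*\|^2}{(n-1)(n+2)}\qquad(n\ge2).$$

**Proof.** Take $q=p$ and

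$$h(u,v)=\tfrac L4\|u-v\|^2+\langle u,Av\rangle-\langle b,u+v\rangle=2f\big(\tfrac{u+v}2\big)+\tfrac14\|u-v\|^2_{LI-A}.$$

This quadratic is convex, with $\mathcal Q_{11}=\mathcal Q_{22}=\frac L2I$. Moreover, $\theta(u,v)\ge2F(\frac{u+v}2)$ with equality when $u=v$, so $(y^*,y^*)\in\Omega$. Algorithm 1 is the stated recursion with $y_{2k-1}=u^k$ and $y_{2k}=v^k$. The claim follows from (9). $\square$

Here the monotone quantity is the upper bound $\theta/2$, and $F$ itself may oscillate.

## 6. Conclusions

For two-block composite problems with quadratic coupling, acceleration is compatible with descent at every step. Over-relaxation alone attains the optimal order $O(1/k^2)$, which no descending extrapolation of the ordinary sweep can do, and it tolerates inexact subproblems. With a constant parameter, it carries Young's square-root gain over to arbitrary convex constraints and regularizers, with the sharp exponent $4/3$.

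The full rate requires $\mathcal D=0$. For a majorized coupling, descending schemes pay a term of order $1/k$, so the rejected sweeps of MABCD remain useful there. Our multi-block result requires a consistent ordering, and we report no numerical experiments. Future work could study descent methods that solve nonquadratic block subproblems exactly, such as over-relaxed matrix scaling.

## References

1. Beck, A. On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. *SIAM J. Optim.* **2015**, *25*, 185–209.
2. Chambolle, A.; Pock, T. A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. *SMAI J. Comput. Math.* **2015**, *1*, 29–54.
3. Sun, D.; Toh, K.-C.; Yang, L. An efficient inexact ABCD method for least squares semidefinite programming. *SIAM J. Optim.* **2016**, *26*. doi:10.1137/15M1021799.
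4. Cui, Y.; Sun, D.; Toh, K.-C. Computing the best approximation over the intersection of a polyhedral set and the doubly nonnegative cone. *SIAM J. Optim.* **2019**, *29*, 2785–2813.
5. Chen, Z.; Chen, H.; Song, X. $O(1/k^2)$ complexity of MABCD/iMABCD algorithm for two-block composite convex optimization problem. MDPI, published 20 July 2026.
6. Beck, A.; Teboulle, M. Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. *IEEE Trans. Image Process.* **2009**, *18*, 2419–2434.
7. Young, D. Iterative methods for solving partial difference equations of elliptic type. *Trans. Amer. Math. Soc.* **1954**, *76*, 92–111.
8. Golub, G.H.; Varga, R.S. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, Parts I and II. *Numer. Math.* **1961**, *3*, 147–168.
9. Fält, M.; Giselsson, P. Optimal convergence rates for generalized alternating projections. In *Proceedings of the 56th IEEE Conference on Decision and Control*, 2017.
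10. Peng, L.; Yin, W. Block acceleration without momentum: On optimal stepsizes of block gradient descent for least-squares. arXiv:2405.16020.
11. Cryer, C.W. The solution of a quadratic programming problem using systematic overrelaxation. *SIAM J. Control* **1971**, *9*, 385–392.
12. Luo, Z.-Q.; Tseng, P. Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. *SIAM J. Optim.* **1992**, *2*, 43–54.
13. A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. arXiv:2612.49630.
14. Altschuler, J.M.; Parrilo, P.A. Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. arXiv:2309.16530.
15. Ma, J.; Chen, Y. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.
16. Jang, U.; Das Gupta, S.; Ryu, E.K. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704.
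17. Su, W.; Boyd, S.; Candès, E.J. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *J. Mach. Learn. Res.* **2016**, *17*(153), 1–43.
18. Jang, U.; Ryu, E.K. Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof. arXiv:2510.23513.
19. Boţ, R.I.; Fadili, J.; Nguyen, D.-K. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715.
20. Nesterov, Y. *Introductory Lectures on Convex Optimization*; Kluwer: Boston, 2004.
21. Schmidt, M.; Le Roux, N.; Bach, F. Convergence rates of inexact proximal-gradient methods for convex optimization. In *Advances in Neural Information Processing Systems 24*, 2011.
22. Aujol, J.-F.; Dossal, C.; Rondepierre, A. Convergence rates of the heavy ball method for quasi-strongly convex optimization. *SIAM J. Optim.* **2022**, *32*, 1817–1842.
23. Goujaud, B.; Taylor, A.; Dieuleveut, A. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
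24. Ma, J.; Zhang, J. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656.
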